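# How Many Directions Does Event-Triggered Safe Exploration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety filter based on a control barrier function (CBF) can be learned online by occasionally perturbing a safe input along all $m$ directions of the input space. Existing analyses bound the number of these events through the complexity of the dynamics, and they leave open whether the full sweep is necessary. We ask what exploration costs when the dynamics may keep changing, but one of $N$ known feedback laws satisfies the CBF constraint with a margin. Let $K$ be the ratio of the control gain to this margin. Given sufficiently fast and accurate measurements, we construct filters that never violate the constraint, and we determine the minimax cost over an infinite horizon. The number of triggers is $\Theta(\min\{m,K\}\log N)$. Deterministic designs need $\Theta(m\min\{m,K\}\log N)$ exploratory inputs, so the full sweep is optimal among them. Randomized designs need only order $\min\{m,K^2\}\log N$, up to a factor $\log^2 m$. In particular, for $K\ge m$, an average of $O(\log^2m)$ random directions guarantees as much progress as a sweep over all $m$.

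## 1 Introduction

A robot with uncertain dynamics has to find out which inputs are safe while it is moving. Anonymous (2027) propose to do so by structured exploration. When a Gaussian process (GP) model of the CBF constraint becomes too uncertain, their filter applies a safe input and $m-1$ orthogonal perturbations of it. They bound the number of triggers by the information gain of the kernel, and they name the cost of visiting every direction as an open problem.

Because the constraint is affine in the input, a sweep over all directions also evaluates every candidate feedback law at the current state. Moreover, their robust feasibility assumption says that some feedback law is safe with a margin. This suggests a question. *If that law belongs to a known class, while the dynamics need not be learnable at all, how many triggers are required, and how many directions must each one explore?*

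**Related Work.** Castañeda et al. (2025) and Lederer et al. (2026) explore along a single safe direction. Capone et al. (2025) use a bandit algorithm that may violate the CBF constraint while it explores. These works and Anonymous (2027) all learn a fixed function under a kernel assumption. Ho et al. (2021) bound the number of specification violations through a parametrized set of models. Unfalsified control selects among candidate controllers without a model (Safonov & Tsao, 1997). We know of no minimax bounds on safe exploration in terms of a class of feedback laws.

Our trigger bound combines familiar ideas: halving (Littlestone, 1988), cuts through centerpoints (Basu & Oertel, 2017), and linear multiplicative updates (Cover, 1991; Clarkson et al., 2012). The main difficulty is the number of directions. Linear bandits with $N$ experts have regret of order $\sqrt{mT\log N}$ over $T$ rounds (Bubeck et al., 2012). This suggests $mK^2\log N$ queries, which involves the product of the two terms whose minimum we attain.

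The closest technique is due to Hopkins et al. (2020), who use radial isotropy to classify a $k/m$ fraction of a point set with $\tilde O(k)$ queries to a fixed hyperplane. We borrow this coupling between queries and progress. In our problem, however, the points and the hyperplane change between triggers, and only points found on the *unsafe* side count as progress.

**Contributions.**

1. We give an event-triggered filter that learns a backup law, needs no model of the dynamics, and satisfies the CBF constraint at all times.
2. We give a randomized exploration rule with $O(\log^2m)$ expected queries per update. It rests on a backup input for which, after rescaling, at least half of the $\ell_1$ mass of the constraint values lies on the unsafe side whenever a trigger occurs.
3. We prove lower bounds that complete Table 1. For $K\ge m$, they separate deterministic from randomized exploration by a factor of order at least $m/\log^2m$.

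Table 1: Minimax cost over an infinite horizon, up to universal constants.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Triggers | $\min\{m,K\}\log N$ | the same |
| Exploratory inputs, deterministic | $m\min\{m,K\}\log N$ | the same |
| Exploratory inputs, randomized | $\min\{m,K^2\}\log N$ | $\min\{m\log^2m,K^2\}\log N$ |

Section 2 states the problem, Section 3 describes the method, and Section 4 gives the guarantees. All proofs are in Appendix A.

## 2 Problem Formulation

Consider an unknown system
$$\dot s=f(s,\omega)+G(s,\omega)u,\qquad u\in\mathcal U=\{u\in\mathbb R^m:\|u\|\le1\},\tag{1}$$
whose solutions exist for all time. The controller measures a part $x$ of the state $s$, possibly all of it. The unmeasured disturbance $\omega$ may be random, and it may react causally to the inputs and to the controller's mode. A *plant* is a system together with its disturbance. Inputs are held constant between the times $t_k=kT_s$.

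For a CBF $h$ and an extended class-$\mathcal K_\infty$ function $\alpha$, define along the trajectory
$$c_t(u)=\phi_t+\psi_t^\top u,\qquad \phi_t=\nabla h^\top f+\alpha(h),\qquad\psi_t=G^\top\nabla h .$$
Since $\dot h=c_t(u)-\alpha(h)$, the set $\{h\ge0\}$ is forward invariant whenever
$$c_t(u(t))\ge0\quad\text{for all }t\ge0.\tag{2}$$
We are given a nominal law $\pi_{\rm nom}$ and a library $\pi_1,\dots,\pi_N$ with $N\ge2$. Each law maps $x$ into $\mathcal U$.

**Assumption 1 (Labels).** At the end of period $k$, the controller receives $y_k$ with $|y_k-c_{t_k}(u_k)|\le\bar e$.

The errors may be biased, as they are when labels come from numerical differentiation. On a finite horizon, averaging reduces sub-Gaussian noise to this case with high probability.

**Assumption 2 (Bounded Variation).** We have $\|\psi_t\|\le B$. The map $t\mapsto c_t(u)$ is $L$-Lipschitz for each $u\in\mathcal U$. The map $t\mapsto\pi(x(t))$ is $L_\pi$-Lipschitz for the nominal law and every library law.

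**Assumption 3 (Witness).** For a known $\theta\in(0,B]$ and a fixed, unknown index $*$, we have $c_t(\pi_*(x(t)))\ge\theta$ for all $t$. Moreover, $c_0(\pi_{\rm nom}(x(0)))\ge\theta/2$.

We write $K=B/\theta$ and $d=m+1$. The letter $C$ denotes universal constants.

**Definition 1 (Event-Triggered Learner).** A learner maintains a backup law $b(x)\in\mathcal U$. In a *filtering period*, its input lies on the segment between $b(x(t_k))$ and $\pi_{\rm nom}(x(t_k))$. A *trigger* opens an episode of one or more *probes*, which are periods with arbitrary inputs. The backup law can be replaced only at the end of an episode. All decisions may use all past data and private randomness. An episode that never ends counts as infinitely many triggers.

The algorithm of Anonymous (2027) has this form, with the GP filter as its backup law.

**Problem Setting:** A learner is *safe* if (2) holds almost surely for every plant satisfying Assumptions 1–3. Among safe learners, we minimize the worst-case total numbers $\kappa$ of triggers and $P$ of probes on $[0,\infty)$.

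## 3 Randomized Exploration for Library-Based Safety Filters

The filter keeps a probability vector $w$ on the library. Section 3.1 turns $w$ into a backup law, Section 3.2 explains how the constraint is queried safely, and Section 3.3 gives the updates of $w$.

### 3.1 Backup Laws from a Weighted Library

Let $p_i=\pi_i(x)$. Our first backup law is the *mean* $b_w(x)=\sum_iw_ip_i$.

For the second, put $z_i=(1,p_i)\in\mathbb R^d$, $\eta=1/(12K)$ and $M_i=z_iz_i^\top+\eta^2I$. Lemma 1 shows that the equations
$$S=d\sum_i\frac{w_iM_i}{r_i},\qquad r_i=\operatorname{tr}(M_iS^{-1}),\qquad\lambda_{\min}(S)=1\tag{3}$$
have a unique solution with all $r_i>0$. The *isotropic center* is
$$b_w(x)=\frac{\sum_iw_ir_i^{-1/2}p_i}{\sum_iw_ir_i^{-1/2}}.\tag{4}$$
Equation (3) regularizes the radial isotropic position of Tyler (1987) and Forster (2002). The center (4) is related to the median of Hettmansperger & Randles (2002).

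### 3.2 Event-Triggered Learning with Safe Queries

Let $\tau=1/(20K)$. To *apply $\lambda$* means to hold $\lambda\pi_{\rm nom}(x(t_k))+(1-\lambda)b_w(x(t_k))$ for one period.

**Algorithm 1: Safe Event-Triggered Learning of a Backup Law**

Initialize $w_i=1/N$ and $\lambda=1$.

1. **Monitor.** Apply $\lambda$. Denote the time, measurement, input and label by $\bar t,\bar x,\bar u,\bar y$. If $\bar y\ge\theta/4$, set $\lambda\leftarrow\min\{1,\lambda+\tau\}$ and repeat Step 1.
2. **Test the backup.** Apply $(1-\tau)\lambda$, read the label $y$, and put $\hat y=\bar y+(y-\bar y)/\tau$. If $\hat y\ge\theta/2$, set $\lambda\leftarrow\lambda(\hat y-\theta/2)/(\hat y-\bar y)$ and go to Step 1.
3. **Trigger.** Update $w$ at $\bar x$, and then query $b_w(\bar x)$. Repeat until the answer is at least $\theta/2$. Set $\lambda\leftarrow0$ and go to Step 1.

A *query* at $v\in\mathcal U$ asks for $\bar c(v)$, where $\bar c=c_{\bar t}$. It is answered by the probe $(1-\tau)\bar u+\tau v$, whose label $y$ gives the answer $\bar y+(y-\bar y)/\tau$.

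Only the first $m$ queries of an episode are answered directly. If there are more, we obtain answers at $0,\mathbf e_1,\dots,\mathbf e_m$ in the same way, and use their affine interpolant for all remaining queries. An episode therefore has at most $2m+1$ probes, and at most twice as many probes as queries. Computation time is neglected.

### 3.3 Update Rules

Under the condition of Theorem 1, every answer has error at most
$$\varepsilon=10^{-5}\theta/(Kd).$$
Define $g\in\mathbb R^d$ by $g^\top(1,u)=\bar c(u)-3\theta/4$. For $q=(q_0,q')$, the queries at $0$ and $q'/\|q'\|$ measure $g^\top q$ with error at most $3\varepsilon\|q\|$. A *sweep* queries $0,\mathbf e_1,\dots,\mathbf e_m$ and interpolates. Every rule ends by normalizing $w$.

**Mean rules.** These use the mean $b$ and an estimate $\hat\psi$ of $\psi_{\bar t}$. They multiply $w_i$ by
$$\max\Big\{\tfrac12,\ 1+\frac{\hat\psi^\top(p_i-b)}{8B}\Big\}.\tag{5}$$
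*Mean-Sweep* obtains $\hat\psi$ from a sweep. *Mean-Random* draws $j=\lceil64K\rceil$ uniform sign vectors $\sigma_k\in\{\pm1\}^m$, measures $o_k\approx\sigma_k^\top\psi_{\bar t}$, and takes $\hat\psi=j^{-1}\sum_ko_k\sigma_k$.

**Isotropic rules.** These use the center (4), *flag* some laws, and halve their weights. *Iso-Sweep* flags $i$ if the sweep estimate of $g^\top z_i$ is below $\theta/8$.

*Iso-Random* works with $\xi=S^{1/2}g$. By Lemma 1, any value $\gamma^\top\xi$ can be measured with error at most $\varepsilon_0\|\gamma\|$, where $\varepsilon_0=63K\varepsilon$. Put
$$V_i=\frac{S^{-1/2}M_iS^{-1/2}}{r_i},\qquad\|\zeta\|_w=\sum_iw_i\sqrt{\zeta^\top V_i\zeta},\qquad Q=\lceil2592\log(256d)\rceil .$$

- **R1.** Draw $l\in\{0,\dots,\bar l\}$, where $\bar l=\lceil\log_24d\rceil$, with probability proportional to $2^{-l}$. Set $j=102\cdot2^l$.
- **R2.** Measure $o_k\approx\gamma_k^\top\xi$ for $jQ$ independent standard Gaussian vectors. Let $\hat\xi$ minimize $\|\zeta\|_w$ subject to $|\gamma_k^\top\zeta-o_k|\le\varepsilon_0\|\gamma_k\|$ for all $k$.
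- **R3.** In each of $Q$ independent groups, measure $o_k\approx\sigma_k^\top\xi$ for $j$ uniform sign vectors in $\mathbb R^d$, and form $\tilde\xi=\hat\xi+j^{-1}\sum_k(o_k-\sigma_k^\top\hat\xi)\sigma_k$. The group *supports* $i$ if $\tilde\xi^\top S^{-1/2}z_i\ge\theta/8$. Flag $i$ if fewer than $Q/648$ groups support it.

Since $\mathbb Ej\le102(\bar l+1)$, this rule makes $O(\log^2d)$ queries on average. Following a Euclidean recovery step by a random correction is an idea from Monte Carlo approximation (Mathé, 1991; Heinrich, 1992).

## 4 Theoretical Guarantees

### 4.1 Closed-Loop Safety

Every probe stays close to an input whose margin has just been measured. Randomization therefore affects only the cost of exploration.

**Theorem 1 (Safety).** *There is a universal constant $C_0$ with the following property. Suppose Assumptions 1–3 hold and*
$$\bar e+mLT_s\le\frac{\theta}{C_0K^2m^{3/2}},\qquad L_\pi T_s\le\frac1{C_0mK^5}.\tag{6}$$
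*Then Algorithm 1 is safe with each of the four rules. Moreover, on any time interval on which $c_t(\pi_{\rm nom}(x(t)))\ge\theta/2$, it applies the nominal input unchanged in all but the first $C(m+K)$ periods.*

Condition (6) does not involve the library size or the state dimension.

### 4.2 Sample Complexity

**Theorem 2 (Upper Bounds).** *Under the conditions of Theorem 1:*

*(a) One of the two sweep rules guarantees $\kappa\le C\min\{m,K\}\log N$ and $P\le Cm\min\{m,K\}\log N$.*

*(b) Iso-Random guarantees $\mathbb E\kappa\le Cm\log N$ and $\mathbb EP\le Cm\log^2(m+1)\log N$.*

*(c) Mean-Random guarantees $\mathbb E\kappa\le CK\log N$ and $\mathbb EP\le CK^2\log N$.*

The bounds in (c) are independent of the number of inputs. Covering extends the theorem to infinite classes.

**Corollary 1.** *In each of the following cases, there is a library of the stated size that contains a witness with margin $\theta/2$.*

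*(a) Some law $\pi_\vartheta$ has margin $\theta$, where $\vartheta$ ranges over the unit ball of $\mathbb R^p$ and $\pi_\vartheta(x)$ is $\Lambda$-Lipschitz in $\vartheta$. Then $\log N\le p\log(1+4\Lambda K)$.*

*(b) We have $x\in[0,1]^n$, $\phi_t+\|\psi_t\|\ge\theta$, and $\psi_t=\tilde\psi(x)+\Delta\psi(x)$. Here $\tilde\psi$ is known and Lipschitz, and the components of $\Delta\psi$ lie in a known ball of a reproducing kernel Hilbert space. Then, as $\theta\to0$, $\log N=O(\log^{n+1}(1/\theta))$ for the squared exponential kernel, and $\log N=O(\theta^{-2n/(2\nu+n)})$ for the Matérn kernel with $\nu>1$.*

For comparison, Anonymous (2027) require an input reserve $\epsilon>0$ and a prior standard deviation of the drift that is small relative to $\theta$. For Matérn kernels, the known information gain rates make their bound finite only when $\nu>n/2$. Corollary 1(b) has none of these restrictions. The two settings are not nested, however, since we read a label in every period and assume bounded label errors.

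### 4.3 Lower Bounds

**Theorem 3 (Lower Bounds).** *Let $m,K\ge C$ and $N\ge m^4$. Let $\bar e=0$, and let $L,L_\pi,T_s>0$ be arbitrary. For each statement below, there are a library and a nominal law for which it holds.*

*(a) Every safe learner has $\mathbb E\kappa\ge C^{-1}\min\{m,K\}\log N$ on some plant.*

*(b) Every safe deterministic learner has $P\ge C^{-1}m\min\{m,K\}\log N$ on some plant.*

*(c) Every safe learner has $\mathbb EP\ge C^{-1}\min\{m,K^2\}\log N$ on some plant.*

*All these plants satisfy Assumptions 1–3.*

By (b), no deterministic ordering of directions or stopping rule improves on the full sweep by more than a constant factor in this setting. Theorem 2 shows that randomization does.

## 5 Conclusion and Open Problems

When the applied input is monitored, the cost of safe exploration is controlled by the size of a class that contains a safe law. The cost stays finite even if the dynamics never settle. Full sweeps are optimal for deterministic learners, while random directions can save almost a factor $m$.

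**Limitations and Open Problems.** A factor $\log^2m$ remains between the randomized bounds. For $\sqrt m<K<m$, our best trigger and probe counts come from different rules. The constants are large, condition (6) is not optimized, and we report no experiments. The filter evaluates the entire library, which is impractical for large covers. It also interpolates toward a backup input, so it need not return the safe input nearest to the nominal one. Finally, the lower bounds use a reacting disturbance and a barrier value that is not an argument of the backup law. Fixed, fully measured plants may be easier.

## A Proofs for Theoretical Guarantees

### A.1 Regularity of the Backup Law

**Lemma 1.** *For positive weights, (3) has a unique solution, and $I\preceq S\preceq432K^2I$. If each $p_i$ moves by at most $\delta$, the center (4) moves by at most $CK^3\delta$.*

*Proof.* Put $\chi=3/\eta^2=432K^2$. Since $\eta^2I\preceq M_i\preceq3I$, every positive combination of the $M_i$ has condition number at most $\chi$.

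For $r\in\mathbb R^N_{>0}$, define $S(r)$ by the first equation in (3), and let $F(r)_i=\operatorname{tr}(M_iS(r)^{-1})$. We use Hilbert's projective metric
$$d_H(r,r')=\log\max_i(r_i/r_i')-\log\min_i(r_i/r_i')$$
and its analogue on positive definite matrices. By Birkhoff (1957), a positive linear map whose image has projective diameter $D$ contracts this metric by the factor $\tanh(D/4)$.

The map $r\mapsto S(r)^{-1}$ preserves order and is homogeneous of degree one, so it is nonexpansive. The linear map $A\mapsto(\operatorname{tr}M_iA)_i$ has image diameter at most $2\log\chi$. Thus $F$ contracts by $(\chi-1)/(\chi+1)$ and has a unique fixed ray. The identity $\sum_iw_iF(r)_i/r_i=1$ shows that $F(r)=r$ on this ray. The last equation in (3) fixes the scale.

After the perturbation, $e^{-2\delta/\eta}M_i\preceq M_i'\preceq e^{2\delta/\eta}M_i$. Hence $d_H(F(r),F'(r))\le8\delta/\eta$ for all $r$, and the fixed points satisfy $d_H(r,r')\le4(\chi+1)\delta/\eta$. The normalized coefficients in (4) change by at most $d_H(r,r')$ in $\ell_1$. The center therefore moves by at most $\delta+d_H(r,r')$. □

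### A.2 Safety During Filtering and Exploration

*Proof of Theorem 1.* By Lemma 1, both backup laws are $L_b$-Lipschitz in time for fixed $w$, where $L_b=CK^3L_\pi\ge L_\pi$. For fixed $w$ and $\lambda$, the constraint value of the blended input is therefore $(L+BL_b)$-Lipschitz. Put
$$\Delta=\bar e+(2m+4)LT_s,\qquad\Delta'=(2m+4+21K)(L+BL_b)T_s .$$
For large $C_0$, condition (6) gives $120\sqrt mK\Delta\le\varepsilon$ and $\Delta'\le\theta/1000$.

*Accuracy.* A pass through Steps 1–3 lasts at most $2m+3$ periods. Hence $\bar y$ and every probe label are within $\Delta$ of the corresponding values of $\bar c$. Since $\bar c$ is affine, direct answers have error at most $2\Delta/\tau=40K\Delta$. Interpolation multiplies this by at most $1+2\sqrt m$, so all answers have error at most $\varepsilon$. Similarly,
$$|\hat y-\bar c(b_w(\bar x))|\le40K\Delta+\Delta'\le\theta/500 .$$
Consequently, every update starts with
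$$\bar c(b_w(\bar x))\le5\theta/8,\qquad\bar c(p_*)\ge\theta.\tag{7}$$
Section A.4 deduces from (7) and this accuracy that the total number of updates is almost surely finite. Thus Step 3 terminates.

*Safety.* We show by induction that every input of Step 1 has value at least $0.14\theta$ when it is applied. This holds initially. Moving a fraction $\tau$ along a segment in $\mathcal U$ changes the value by at most $2B\tau=\theta/10$. There are three ways to return to Step 1.

- From Step 1, the new value is at least $\theta/4-\bar e-\theta/10-\Delta'\ge0.14\theta$.
- From Step 2, the new blend at $\bar x$ is the convex combination of $\bar u$ and $b_w(\bar x)$ whose estimated value is $\theta/2$. Its value when applied is at least $0.49\theta$.
- From Step 3, the new value is at least $\theta/2-\varepsilon-\Delta'\ge0.49\theta$.

The inputs of Steps 2 and 3 thus have value at least $0.14\theta-\theta/10-\Delta'\ge0.03\theta$. A value falls by at most $LT_s\le\Delta'$ within a period, which proves (2).

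*Nominal input.* Within $2m+3$ periods of the start of the interval, the algorithm is in Step 1. Within $21K$ further periods, either $\lambda=1$ or Step 2 is entered. In the latter case, the backup has value at least $0.49\theta$ for $21K$ periods after the return to Step 1. The entire segment then has this margin, so $\lambda$ rises to $1$. It remains there until the interval ends. □

### A.3 Progress of a Single Update

We condition on the past, assume (7), and write $w'$ for the updated weights. Query errors are arbitrary subject to the bound $\varepsilon$.

For fixed vectors $\zeta,v$ and independent uniform sign vectors $\sigma_1,\dots,\sigma_j$, direct expansion gives
$$X=\frac1j\sum_k(\sigma_k^\top\zeta)(\sigma_k^\top v)-\zeta^\top v,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le\frac{2\|\zeta\|^2\|v\|^2}{j}.\tag{8}$$

**Proposition 1.** *Both mean rules satisfy $\mathbb E[w_*/w_*']\le1-1/(128K)$.*

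*Proof.* First suppose that answers are exact. Put $\beta_i=\psi_{\bar t}^\top(p_i-b)/(8B)$, so that $|\beta_i|\le1/4$ and $\beta_*\ge3/(64K)$. Write its estimate as $\hat\beta_i=\beta_i+X_i$. By (8), $\mathbb EX_i=0$ and $\mathbb EX_i^2\le1/(512K)$. For the sweep, $X_i=0$.

Let $f_i$ be the factor (5). We have $\sum_iw_i\hat\beta_i=0$ and
$$f_i\le1+\hat\beta_i+(|X_i|-\tfrac14)^+\le1+\hat\beta_i+X_i^2 .$$
The normalizer therefore satisfies $Z\le1+\sum_iw_iX_i^2$. Also, $1/f_*\le\min\{2,\,1-\hat\beta_*+2\hat\beta_*^2\}$. Hence
$$\mathbb E\frac{w_*}{w_*'}=\mathbb E\frac Z{f_*}\le1-\beta_*+2\beta_*^2+\frac4{512K}\le1-\frac1{64K}.$$
Query errors change $\hat\psi$ by at most $3m\varepsilon$, and thus each $f_i$ by at most $10^{-5}/K$. Since $f_i\ge1/2$, they increase $Z/f_*$ by a factor of at most $1+10^{-4}/K$. □

For the isotropic rules, define
$$v_i=\frac{S^{-1/2}z_i}{\sqrt{r_i}},\qquad a_i=\xi^\top v_i=\frac{g^\top z_i}{\sqrt{r_i}},\qquad a_i^-=\max\{-a_i,0\},\qquad\mu=\|\xi\|_w .$$
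By (3), $\operatorname{tr}V_i=1$, $\sum_iw_iV_i=I/d$ and $\|v_i\|\le1$. Part (b) of the next lemma is the reason for choosing the center (4). Part (c) adapts a classical estimate for subspaces of $L_1$ (cf. Bourgain et al., 1989).

**Lemma 2.**

*(a) $\|\zeta\|\le d\|\zeta\|_w$ for all $\zeta$. In particular, $|a_i|\le d\mu$ and $\mu\ge\theta/(6d)$.*

*(b) $\sum_iw_ia_i^-\ge\mu/2$.*

*(c) For a standard Gaussian vector $\gamma$, $W:=\mathbb E\sup_{\|\zeta\|_w\le1}|\gamma^\top\zeta|\le d(2+\sqrt{2\log d})$.*

*Proof.* Write $|\zeta|_i=\sqrt{\zeta^\top V_i\zeta}\le\|\zeta\|$.

(a) We have $\|\zeta\|^2/d=\sum_iw_i|\zeta|_i^2\le\|\zeta\|\|\zeta\|_w$. Moreover, $g^\top z_*\ge\theta/4$ gives $\|\xi\|\ge\|g\|\ge\theta/6$.

(b) By (7), $g^\top(1,u)$ vanishes somewhere in $\mathcal U$. Hence $\|g\|\le\sqrt2B$ and $\eta\|g\|\le\theta/8$. Put $R=\sum_iw_ir_i^{-1/2}$. Equations (4) and (7) give
$$\sum_iw_ia_i=R\,g^\top(1,b_w(\bar x))\le-R\theta/8 .$$
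On the other hand, $|\xi|_i\le|a_i|+\eta\|g\|r_i^{-1/2}$. Therefore
$$\mu\le\sum_iw_i|a_i|+R\theta/8\le\sum_iw_i(|a_i|-a_i)=2\sum_iw_ia_i^-.$$

(c) If $\|\zeta\|_w\le1$, then $|\zeta|_i\le d$ by (a). For any $t>0$,
$$|\gamma^\top\zeta|\le d\sum_iw_i|\gamma|_i|\zeta|_i\le dt+d^2\sum_iw_i(|\gamma|_i-t)^+ .$$
The function $|\gamma|_i$ is $1$-Lipschitz and has mean at most $1$. Gaussian concentration gives $\mathbb P(|\gamma|_i>1+y)\le e^{-y^2/2}$. For $t=1+\sqrt{2\log d}$, integration yields $\mathbb E(|\gamma|_i-t)^+\le1/d$. □

**Proposition 2.** *Both isotropic rules satisfy $\mathbb E[w_*/w_*']\le1-1/(256d)$.*

*Proof.* Let $F$ be the total weight of the flagged laws. Then
$$w_*/w_*'\le1-F/2+\mathbf 1\{*\text{ is flagged}\}.\tag{9}$$
The sweep has error below $\theta/8$. It never flags the witness, and it flags every $i$ with $a_i\le0$. Lemma 2(a,b) gives $F\ge1/(2d)$, which settles this case. We analyze Iso-Random in four steps.

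*Coarse recovery.* Fix $l$ and put $\zeta=\xi-\hat\xi$. Since $\xi$ is feasible in R2, we have $\|\zeta\|_w\le2\mu$ and $|\gamma_k^\top\zeta|\le2\varepsilon_0\|\gamma_k\|$. For a bounded set $T$ and $J$ independent standard Gaussian vectors, symmetrization and contraction give (Vershynin, 2015, Section 5)
$$\mathbb E\sup_{z\in T}\Big|\frac1J\sum_k|\gamma_k^\top z|-\sqrt{2/\pi}\,\|z\|\Big|\le\frac4{\sqrt J}\,\mathbb E\sup_{z\in T}|\gamma^\top z| .$$
Taking $T=\{z:\|z\|_w\le2\mu\}$ yields
$$\sqrt{2/\pi}\ \mathbb E\|\zeta\|\le\frac{8\mu W}{\sqrt{jQ}}+2\varepsilon_0\sqrt d\le(0.32+0.23)\frac{d\mu}{\sqrt j}.$$
Here we used $W\le2d\sqrt{\log(256d)}$, $\varepsilon_0\le0.004\mu$ and $j\le816d$. By Markov's inequality, the event
$$\|\zeta\|\le2d\mu/\sqrt j\tag{10}$$
has probability at least $1/2$.

Now condition on R2. The statistic of a group in R3 equals $\sqrt{r_i}(a_i+X_i)$, where $X_i$ is as in (8) with $v=v_i$, up to an error of at most $\sqrt2\,d\,\varepsilon_0<\theta/8$. Thus the group supports the witness if $X_*\ge0$, and it does not support $i$ if $a_i+X_i\le0$. These sufficient conditions depend only on the sign vectors.

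*The witness is rarely flagged.* The variable $X_*$ is a centered polynomial of degree two in independent signs. Bonami's inequality gives $\mathbb EX_*^4\le81(\mathbb EX_*^2)^2$ (O'Donnell, 2014, Chapter 9). By Hölder's inequality,
$$\mathbb EX_*^+=\tfrac12\mathbb E|X_*|\ge\tfrac1{18}(\mathbb EX_*^2)^{1/2}.$$
Cauchy–Schwarz then gives $\mathbb P(X_*\ge0)\ge1/324$. By Chernoff's bound, the witness is flagged with probability at most $e^{-Q/2592}\le1/(256d)$.

*Unsafe laws are often flagged.* Let $t_l=d\mu2^{-l}$. Suppose that (10) holds and $a_i^-\ge t_l$. By (8), each group supports $i$ with probability at most
$$\frac{2\|\zeta\|^2}{jt_l^2}\le\frac8{102^2}\le\frac1{1296}.$$
By Markov's inequality, $i$ is flagged with probability at least $1/2$. Given only $l$, every such $i$ is therefore flagged with probability at least $1/4$.

*Averaging over levels.* Level $l$ has probability at least $2^{-l-1}=t_l/(2d\mu)$. For $0\le y\le t_0$, we have $\sum_lt_l\mathbf 1\{y\ge t_l\}\ge(y-t_{\bar l})/2$, and $t_{\bar l}\le\mu/4$. Lemma 2(a,b) gives
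$$\mathbb EF\ge\frac1{8d\mu}\sum_iw_i\sum_lt_l\mathbf 1\{a_i^-\ge t_l\}\ge\frac{\mu/2-\mu/4}{16d\mu}=\frac1{64d}.$$
Substitution into (9) completes the proof. □

### A.4 Total Numbers of Triggers and Probes

*Proof of Theorem 2.* Let $U$ be the total number of updates, and let $w^{(n)}$ be the weights after update $n$. Put $\rho=1/(128K)$ for the mean rules and $\rho=1/(256d)$ for the isotropic rules. Whether update $n$ takes place is decided before its randomness is drawn. Propositions 1 and 2 therefore give
$$\mathbb P(U\ge n)\le\mathbb E\big[\mathbf 1\{U\ge n\}/w_*^{(n)}\big]\le N(1-\rho)^n .$$
Hence $\mathbb EU\le(1+\log N)/\rho$. For the sweep rules, the propositions hold without expectation, so $U\le(\log N)/\rho$ on every run.

Each trigger causes at least one update, so $\kappa\le U$. Given the past, the expected number of queries in an update and its subsequent test is $O(m)$ for the sweep rules, $O(\log^2d)$ for Iso-Random, and $O(K)$ for Mean-Random. There are at most twice as many probes as queries. Summing over the updates proves all three claims. □

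*Proof of Corollary 1.* For (a), take a $1/(2\Lambda K)$-net of the parameter ball.

For (b), cover each component of $\Delta\psi$ in the supremum norm to accuracy $\theta/(8\sqrt m)$, using elements of the ball. For each resulting model $\hat\psi$, include the law $\pi=\hat\psi/\max\{\|\hat\psi\|,\theta\}$. These laws are uniformly Lipschitz, and $\hat\psi^\top\pi\ge\|\hat\psi\|-\theta/4$. If $\|\hat\psi-\psi\|\le\theta/8$, then
$$c_t(\pi)\ge\phi_t+\|\psi_t\|-\theta/2\ge\theta/2 .$$
At accuracy $\delta$, the logarithmic covering number is $O(\log^{n+1}(1/\delta))$ for the squared exponential kernel (Zhou, 2002). It is $O(\delta^{-n/(\nu+n/2)})$ for the Matérn space $H^{\nu+n/2}$ (Birman & Solomyak, 1967). □

### A.5 Lower Bounds

All three bounds use the system
$$s=(x,h)\in\mathbb R^2,\qquad\dot x=\omega_0,\qquad\dot h=-\alpha(h)+\omega_1+\omega_2^\top u,$$
in which the disturbance sets $c_t$ directly. Let $\pi_{\rm nom}=0$.

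Each proof chooses a finite set $D\subset\mathcal U$ and a vector $\psi^0$ with $\|\psi^0\|\le B$ and $(\psi^0)^\top p=2\theta$ for all $p\in D$. The library realizes all assignments $\{1,\dots,N\}\to D$ at consecutive integer values of $x$, with linear interpolation between them.

The constraint starts at $c\equiv\theta$ and moves linearly and slowly to $c(u)=-\theta+(\psi^0)^\top u$. All library laws have value $\theta$ throughout this transition. The disturbance then proceeds in *rounds*.

1. It moves $x$ slowly to a chosen assignment and stops there.
2. It waits for a filtering period and observes its input $u$. Safety gives $(\psi^0)^\top u>0$, so $b(x)$ is a positive multiple of $u$.
3. It may perform an *excursion* to a vector $\psi$. The gain moves linearly from $\psi^0$ to $\psi$, stays there for one period, and returns. Each transition takes a fixed number of periods, of total length at least $2B/L$.

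If a wait never ends, both costs are infinite. We count only triggers and probes during excursions, and we use three facts.

- **F1.** Assumptions 1–3 hold if every excursion has $\|\psi\|\le B$ and $\psi^\top p_*\ge2\theta$.
- **F2.** If $\psi^\top u\le0$, the whole filtering segment becomes unsafe. A safe learner must then trigger and probe during the excursion.
- **F3.** If an excursion contains $J$ probes, its inputs span a space $V$ of dimension at most $1+2J$. Indeed, there is one direction for $u$, one for each probe, and one for each new backup. The labels depend on $\psi$ only through its projection onto $V$.

Below, $k$ is a number of groups and $\mathbf 1=\mathbf e_1+\dots+\mathbf e_k$.

*Proof of Theorem 3(b).* Put $m'=\lfloor m/2\rfloor$ and $k=\min\{m',\lfloor K/12\rfloor\}\ge4$. Choose orthonormal vectors $\mathbf e_1,\dots,\mathbf e_k,\mathbf f_1,\dots,\mathbf f_{m'}$. Let $D$ be the $k\times m'$ array of points $(\mathbf e_l+\mathbf f_{l'})/2$, and let $\psi^0=4\theta\mathbf 1$.

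We maintain a set $A$ of surviving indices, initially all of them. For each $i\in A$, the labels so far are generated by an admissible plant with witness $i$. While $|A|\ge km'$, distribute the survivors evenly over $D$. Each point receives at most a fraction $2/(km')$ of them.

Let $l$ maximize $\mathbf e_l^\top u$, and use the excursion $\psi=4\theta(\mathbf 1-k\mathbf e_l)$. Then $\psi^\top u\le0$ and $\|\psi\|\le4\theta k$. The excursion is admissible for all survivors outside row $l$. By F2, it contains $J\ge1$ probes.

Let $p$ be a point in row $l$, and let $p^\perp$ be its projection onto $V^\perp$. If $\|p^\perp\|\ge1/4$, put
$$\psi'=\psi+2\theta k\,p^\perp/\|p^\perp\|^2 .$$
Then $\psi'^\top p=2\theta$ and $\|\psi'\|\le12\theta k\le B$. By induction over the periods, the deterministic learner applies the same inputs and sees the same labels under $\psi'$. Thus the survivors at $p$ can be kept.

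We remove the other survivors in row $l$. For each of their points, $\mathbf f_{l'}$ is within distance $1/2$ of $V+\mathbb R\mathbf e_l$, so its squared projection onto that space exceeds $3/4$. These squared projections sum to at most $2+2J$. Hence at most $6J$ points are affected.

The removed fraction of $A$ is at most $\min\{12J/(km'),\,2/k\}\le1/2$. Therefore $\log|A|$ falls by at most $24J/(km')$, and $A$ remains nonempty. Either the rounds continue forever and $P=\infty$, or eventually $|A|<km'$ and
$$P\ge\frac{km'}{24}\log\frac N{km'}\ge\frac{km'}{48}\log N .$$
Any index that is never removed gives an admissible plant with this run. □

For the remaining parts, take $D=\{\mathbf e_1,\dots,\mathbf e_k\}$ and $\psi^0=2\theta\mathbf 1$, and draw the witness uniformly.

The disturbance keeps a record of the closed-loop history and of the rounds in which it made excursions. Let $q$ be the posterior of the witness given this record. Before each round, as long as some $q_i$ exceeds $1/k$, it *checks* whether $*=i$ and adds the outcome to the record. After a successful check, it stops making excursions.

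Otherwise, it reaches a posterior with all $q_i\le1/k$. Greedy assignment then splits the indices into $k$ groups with masses $q^{(l)}\le2/k$, and group $l$ is placed at $\mathbf e_l$. The posterior is a function of the record that does not depend on the learner. We may therefore fix the learner's randomness and average over it afterwards.

**Lemma 3.** *Suppose that, given the record, every round has expected cost $\bar J\ge1/C$ and reveals mutual information at most $C\bar J/k$ about the witness. Then the expected total cost is at least $C^{-1}k\log(N/(ek))$.*

*Proof.* We may assume that the expected cost is finite. The number of rounds is then almost surely finite, so the record eventually determines the witness.

A check with success probability $q_i>1/k$ reveals information at most $q_i\log(e/q_i)\le q_i\log(ek)$. At most one check succeeds, so the expected sum of these success probabilities is at most $1$. The chain rule gives
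$$\log N\le\log(ek)+(C/k)\,\mathbb E[\text{total cost}].\qquad\square$$

Since $k\le m$ and $N\ge m^4$, we have $\log(N/(ek))\ge\frac12\log N$. A lower bound on average over the witness also holds for some fixed witness.

*Proof of Theorem 3(a).* Let $k=\min\{m,\lfloor K/2\rfloor\}\ge4$, and let $l$ maximize $u_l$ over $l\le k$. If the witness is outside group $l$, perform the excursion $\psi=2\theta(\mathbf 1-k\mathbf e_l)$ with probability $1/2$. Otherwise, perform none.

This is admissible by F1. By F2, the expected number of triggers is at least $(1-2/k)/2\ge1/4$. The round reveals only whether the excursion took place. Comparing the conditional laws of this bit with a fair coin bounds the information by $q^{(l)}\log2\le2/k$. Lemma 3 applies. □

*Proof of Theorem 3(c).* Let $k=\min\{m,\lfloor K^2/8\rfloor\}$, which is large by assumption. Draw $\gamma\sim\mathcal N(0,I_k)$ and define
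$$E_l=\{\gamma_l\ge1,\ \|\gamma\|^2\le2k\}.$$
If the witness is in group $l$, perform the excursion $\psi=2\theta\gamma$ exactly when $E_l$ occurs. This is admissible by F1.

Let $\mathbb P_0$ be the reference law under which the excursion is performed for every $\gamma$. Put $p_0=\mathbb P_0(\gamma_l\ge1)$ and $p_1=\mathbb P_0(E_l)$. Chebyshev's inequality gives $\mathbb P_0(\|\gamma\|^2>2k)\le2/k$, so $p_1\ge0.1$. We project all inputs onto $\mathbb R^k$ and write $n_V=\dim V$.

*Each round has constant cost.* The projected input $u$ is nonzero, and at most three indices have $u_l>\|u\|/2$. For any other $l$, the correlation between $\gamma_l$ and $\gamma^\top u$ is at most $1/2$. With a standard normal variable $Z$, this gives
$$\mathbb P_0(\gamma_l\ge1,\ \gamma^\top u\le0)\ge\mathbb P(1\le Z\le2)\,\mathbb P(Z\le-2/\sqrt3)\ge0.01 .$$
By F2, the expected number of probes satisfies $\bar J\ge0.01(1-6/k)-2/k\ge1/C$.

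*Dimension is controlled by cost.* We have $\bar J=\mathbb E_0[YJ]$, where $Y=\sum_lq^{(l)}\mathbf 1_{E_l}$. The coordinates of $\gamma$ are independent and $\sum_l(q^{(l)})^2\le2/k$. Chebyshev's inequality, together with the bound on $\|\gamma\|$, gives $\mathbb P_0(Y<p_0/2)\le C/k$. Since $n_V\le\min\{k,1+2J\}$,
$$\mathbb E_0n_V\le1+4\bar J/p_0+C\le C\bar J.\tag{11}$$

*Information is controlled by dimension.* Let $\mathcal F$ be generated by the inner products of $\gamma$ with the inputs of the excursion. These determine its labels. Orthogonalize the inputs as they arrive. Under $\mathbb P_0$, each new direction reveals a fresh standard normal variable.

Let $\Pi$ be the projection onto $V$. It follows that $\gamma$, given $\mathcal F$, is Gaussian with mean $\Pi\gamma$ and covariance $I-\Pi$. It also follows that $\mathbb E_0\|\Pi\gamma\|^2=\mathbb E_0n_V$. Moreover,
$$|\mathbb P_0(\gamma_l\ge1\mid\mathcal F)-p_0|\le C\big(|(\Pi\gamma)_l|+\Pi_{ll}\big).$$
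This is the mean value theorem for the Gaussian distribution function when $\Pi_{ll}\le1/2$, and it is trivial otherwise. We square and sum over $l$, using $\sum_l\Pi_{ll}^2\le n_V$. The truncation in $E_l$ changes each conditional probability by a variable with second moment at most $2/k$. Thus
$$\sum_l\operatorname{Var}_0\big(\mathbb P_0(E_l\mid\mathcal F)\big)\le C(\mathbb E_0n_V+1).\tag{12}$$

The excursion occurs with probability $p_1$ for every witness, so its occurrence carries no information. Given an excursion and group $l$, the data have density $\mathbb P_0(E_l\mid\mathcal F)/p_1$ with respect to $\mathbb P_0$. Mutual information is at most the average Kullback–Leibler divergence from $\mathbb P_0$, which is at most the average $\chi^2$ divergence. By (11) and (12), the round reveals at most
$$\frac1{p_1}\sum_lq^{(l)}\operatorname{Var}_0\big(\mathbb P_0(E_l\mid\mathcal F)\big)\le\frac{C\bar J}k .$$
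Lemma 3 completes the proof. □
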